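# SHARP CONVERGENCE EXPONENTS FOR STOCHASTIC PROGRAMS DRIVEN BY HIDDEN INDEPENDENT SHOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the optimal value and a solution of a stochastic program from $N$ independent observations of its $s$–dimensional random factor, $s\ge2$, in which the objective is Lipschitz. The empirical estimate can be as slow as $N^{-1/s}$. We assume that the factor is a Lipschitz function of unobserved independent scalar shocks. This function has smoothness $\gamma\ge1$ and is known up to finitely many parameters. The shocks have arbitrary unknown distributions obeying a Pareto tail bound of index $\alpha>1$. We construct an estimate attaining every convergence exponent below an explicit number, and prove that for the worst function no estimate exceeds this number. For $\alpha\ge 8/5$ the number is at least $3/8$ in every dimension. For $s\ge3$ the tail index matters even when the variance is finite: for an explicit analytic function and every $\alpha\ge2$, the critical exponent is $\frac{\alpha(s-1)+1}{2\alpha(s-1)+s}<\frac12$.

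**Keywords.** Stochastic optimization, hidden shocks, factor models, Pareto tails, Wasserstein metric, minimax convergence rate.

**JEL Classification:** C44, C14  **AMS Classification:** 90C15, 62G05

## 1 Introduction

Prices, demands and returns are commonly modelled as the joint outcome of several independent shocks. The decision maker observes the outcome but not the shocks, which are often heavy tailed. We ask how accurately an optimization problem can be solved from such data.

Let $\xi$ be a random vector in $R^s$, $s\ge2$, with distribution $F$, and let $|\cdot|$ denote the $\mathcal L_1$ norm. We consider the problem:

Find
$$\varphi(F)=\inf\{\mathsf E_F\,g_0(x,\xi)\mid x\in X\}.\tag{1}$$

We call (1) *admissible* if $X$ is compact, $g_0$ is uniformly continuous, and $g_0(x,\cdot)$ is Lipschitz with a constant $L$ independent of $x$. The data are an independent sample $\xi^1,\dots,\xi^N$ from $F$, with empirical distribution $F^N$.

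Kaňková [7] proposed to control $\varphi(F^N)-\varphi(F)$ through one–dimensional distributions. She stated that $N^\beta|\varphi(F^N)-\varphi(F)|\to0$ in probability, in any dimension, for $\beta<\frac12$ under exponential tails and for $\beta<\frac12-\frac1\alpha$ under Pareto tails. These statements need further assumptions (Section 2.1). In general only the exponents below $\min\{\frac1s,1-\frac1\alpha\}$ are guaranteed [4], [5]. Two questions behind [7] therefore remain. Does one–dimensional randomness remove the curse of dimensionality? Does the Pareto index still affect the rate once the variance is finite?

We answer both for the following *model*. Fix $\alpha>1$, $\gamma\ge1$, $M\ge 1$, a bounded set $\Theta\subset R^q$ and maps $\Phi_\theta:R^m\to R^s$, and put $k=\lceil\gamma\rceil-1$. The model is the set of all distributions of
$$\xi=\Phi_\theta(Z_1,\dots,Z_m),\qquad\theta\in\Theta,$$
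under these assumptions.

- **A.1** The shocks $Z_j$ are independent and $P\{|Z_j|>t\}\le Mt^{-\alpha}$ for $t>0$. Their distributions are otherwise arbitrary.
- **A.2** $|\Phi_\theta(0)|\le M$ and $\Phi_\theta$ is $M$–Lipschitz. Its partial derivatives of orders $1,\dots,k$ are bounded by $M$, and those of order $k$ are Hölder with exponent $\gamma-k$ and constant $M$.
- **A.3** $|\Phi_\theta(z)-\Phi_{\theta'}(z)|\le M|\theta-\theta'|(1+|z|)$.

For $\gamma=1$, A.2 asks only for Lipschitz continuity and a bound at the origin. We assume neither densities nor identifiability, and $m$ may exceed $s$. Some models also have the property that large shocks are visible:

- **A.4** $|z|\le M(1+|\Phi_\theta(z)|)$.

Define
$$\lambda_1=(\gamma+\tfrac12)s-\tfrac32,\qquad\lambda_0=\min\{\alpha(s-1),\lambda_1\},$$
$$\kappa(\lambda)=\frac{\lambda+1}{2\lambda+s},\qquad\beta_i=\min\Big\{1-\frac1\alpha,\ \kappa(\lambda_i)\Big\},\quad i=0,1.\tag{2}$$
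The *exponent* of a model is $\beta_1$ if A.4 holds and $\beta_0$ otherwise. Theorem 1 attains every smaller exponent. Theorem 2 shows that, for the worst map, neither $\beta_0$ nor $\beta_1$ can be exceeded. In every dimension
$$\beta_1\ge\beta_0\ge\min\Big\{1-\frac1\alpha,\ \frac{\alpha}{2\alpha+1},\ \frac{2\gamma+1}{4\gamma+4}\Big\}.$$

The closest earlier results concern other models. Samarov and Tsybakov [9] obtain one–dimensional rates of density estimation for an invertible linear map and shocks with smooth densities. Chae [3] and Stéphanovitch, Aamari and Levrard [10] obtain Wasserstein rates when the latent distribution is known and bounded, and the map is unknown. Like them, we use test functions in the manner of Yatracos [12]. The direct form of this method gives at best the exponent $\frac13$ here, because scalar distributions have Wasserstein entropy of order $1/\varepsilon$. We therefore compute the entropy at each scale separately, combining moment matching as in [6] with Maurey's random approximation [8]. The lower bounds use a soft covering argument going back to Wyner [11].

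## 2 Auxiliary Assertions

The letters $C,c$ denote positive constants. They may depend on the models and on fixed auxiliary parameters, but not on $N$, $F$ or the scales. A *dyadic* number is an integer power of 2.

### 2.1 Stability

Let $W(F,G)$ be the supremum of $\int f\,d(F-G)$ over 1–Lipschitz functions $f$. If (1) is admissible and $x_G$ is optimal for $G$, then
$$|\varphi(F)-\varphi(G)|\le LW(F,G),\qquad\mathsf E_Fg_0(x_G,\xi)-\varphi(F)\le2LW(F,G).\tag{3}$$

Proposition 1 of [7] replaces $W$ by the sum of the distances between the marginals. This is valid if $F$ and $G$ have a common copula. It fails in general, since $\mathsf E|\xi_1-\xi_2|$ is not determined by the marginals. For $s\ge3$ the rates derived from it fail as well.

**Proposition 1.** If $F$ is uniform on $[0,1]^s$, then some admissible problem satisfies $\varphi(F)-\varphi(F^N)\ge cN^{-1/s}$ for every $N$ and every sample.

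**Proof.** The 1–Lipschitz functions on the cube with mean zero form a compact set in the uniform norm. Hence they are a continuous image $x\mapsto g_0(x,\cdot)$ of the Cantor set $X$. Extend them to $R^s$ by coordinatewise projection onto the cube. Then $\varphi(F)=0$. By a volume comparison, the distance to the sample has $F$–mean at least $cN^{-1/s}$. After centring, this function is one of the $g_0(x,\cdot)$, and its empirical mean is at most $-cN^{-1/s}$. □

We shall split $W$ into scales. Let $\psi_r$ be the normal density with mean zero and covariance $r^2I$, and let $\bar\psi_r(y)=r^{-s}e^{-|y|/r}$. For derivatives of any fixed order $i\ge0$,
$$|D^i\psi_r(y-y')|\le C r^{-i}\bar\psi_r(y-y_0)\quad\text{whenever }|y'-y_0|\le C'r.\tag{4}$$
Put
$$d_r(F,G)=r\int|(F-G)*\psi_r|\,dy,\qquad V_r(F,G)=W(F*\psi_r,G*\psi_r).$$
For every coupling $(\xi,\xi')$ of $F$ and $G$,
$$d_r(F,G)\le C\,\mathsf E\min\{|\xi-\xi'|,r\}.\tag{5}$$
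If $f$ is 1–Lipschitz, then $f*\psi_r-f*\psi_{2r}=(f-f*\psi_{\sqrt3r})*\psi_r$, and the function in parentheses is bounded by $Cr$. Consequently
$$V_r\le W\le V_r+Cr,\qquad V_r\le V_{2r}+Cd_r.\tag{6}$$

### 2.2 Empirical Estimates

In Propositions 2 and 3 the tail bound in A.1 is replaced by
$$\mathsf E|Z_j|^\alpha\le M.\tag{7}$$
This loses nothing, because A.1 implies (7) for every smaller $\alpha$ with a larger $M$, and (2) is continuous in $\alpha$.

**Proposition 2.** Let $F$ belong to a model with (7), and let $a=\min\{\alpha,2\}$, $N\ge2$. Then
$$\mathsf E\,d_r(F^N,F)\le Cr^{1-s/2}N^{-1/2}\quad(r\le1),\qquad\mathsf E\,V_1(F^N,F)\le CN^{1/a-1}\log N.$$

**Proof.** For $r\ge1$ and $v\in\mathbb Z^m$, let $E_v(r)$ be the event $Z/r\in v+[-\frac12,\frac12)^m$. Put $\langle v\rangle=\prod_j(1+|v_j|)$. If $v\ne0$, then on $E_v(r)$
$$\langle v\rangle^\alpha\le C\sum_j|Z_j/r|^\alpha\prod_{i\ne j}(1+|Z_i|)^\alpha.$$
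Since $\sum_v\langle v\rangle^{-\alpha}<\infty$, independence and the Cauchy–Schwarz inequality give
$$\sum_{v\ne0}P(E_v(r))^{1/2}\le Cr^{-\alpha/2}.\tag{8}$$

For every $r>0$,
$$\mathsf E\,d_r(F^N,F)\le rN^{-1/2}\int\big(\operatorname{Var}\psi_r(y-\xi)\big)^{1/2}dy.$$
We split the variance over events, using subadditivity of the square root. By (4), an event $E$ on which $\xi$ stays within $Cr$ of a fixed point contributes at most $CP(E)^{1/2}$ to the integral.

For $r\le1$, split each $E_v(1)$ into at most $Cr^{-s}$ such events. Together they contribute at most $Cr^{-s/2}P(E_v(1))^{1/2}$, and (8) gives the first assertion.

For $r\ge1$, bound the variance by $\mathsf E(\psi_r(y-\xi)-\psi_r(y))^2$. The events $E_v(r)$, $v\ne0$, contribute at most $Cr^{-\alpha/2}$. On $E_0(r)$ we have $|\xi|\le Cr$, and the difference is at most $C|\xi|r^{-1}\bar\psi_r(y)$. Since $\mathsf E|\xi|^a\le C$, this event contributes at most $Cr^{-a/2}$.

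Let $R\in[N^{1/a},2N^{1/a})$ be dyadic. We have shown that $\mathsf E\,d_r(F^N,F)\le CN^{1/a-1}$ for $1\le r\le R$. For 1–Lipschitz $f$, the function $f*\psi_R$ differs from its tangent at zero by at most
$$C\min\{|y|,|y|^2/R\}\le C|y|^aR^{1-a}.$$
The von Bahr–Esseen inequality [1] states that $\mathsf E|\sum Y_i|^a\le2\sum\mathsf E|Y_i|^a$ for independent centred real variables and $1\le a\le2$. So the sample mean has expected error at most $CN^{1/a-1}$, and hence $\mathsf E\,V_R(F^N,F)\le CN^{1/a-1}$. Now apply (6). □

The next assertion is the main step. Random cancellation gains half a degree of smoothness.

**Proposition 3.** Let $\eta>0$, $0<\varepsilon\le r\le1$, $\varepsilon\le\frac12$, and let $T\in[1,\varepsilon^{-2}]$ be dyadic. In a model with (7), the distributions generated by shocks with values in $[-T,T]$ have a $C\varepsilon$–net for $d_r$ with at most $\exp\{C\varepsilon^{-\eta}H(r,T)\}$ elements, where
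$$H(r,T)=\frac1r\sum_{t=1,2,4,\dots,T}t\Big[1+\big(t^{-\alpha}r^\gamma/\varepsilon\big)^{1/(\gamma+1/2)}\Big].$$

**Proof.** Round $\theta$ to an $\varepsilon$–net of $\Theta$, and round the shocks towards zero onto $\varepsilon\mathbb Z$. By (5) this costs $C\varepsilon$. Write $\Phi=\Phi_\theta$, fix an integer $K\ge2/\eta$, and put
$$Q_t=\Big\lceil\varepsilon^{-1/K}+\big(t^{-\alpha}r^\gamma/\varepsilon\big)^{1/(\gamma+1/2)}\Big\rceil.$$

*Random replacement.* Let $I_1=[-1,1]$ and $I_t=\{t/2<|u|\le t\}$ for $t=2,4,\dots,T$. Cut $I_t$ into at most $Ct/r$ intervals of length at most $r$, called blocks.

Let $\mu$ be the distribution of one shock and $I\subset I_t$ a block. Cut $I$ into $Q_t$ equal intervals, and then divide the masses that are too large. This writes $\mu|_I$ as a sum of at most $2Q_t$ measures $\nu_i$. Each has mass at most $\mu(I)/Q_t$ and is carried by an interval of length at most $h=r/Q_t$.

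The nonnegative measures on the finite support of $\nu_i$ that share its moments of orders $0,\dots,K-1$ form a polytope. Its vertices have at most $K$ atoms. Hence there is a random vertex $\tilde\nu_i$ with expectation $\nu_i$. Choose these vertices independently for all pieces of all shocks.

*Error.* Replace the shock distributions one at a time. At a given step, condition on the current joint distribution $\rho$ of the other shocks $z'$. The smoothed density changes by $\sum_i\Delta_i(y)$, where
$$\Delta_i(y)=\iint\psi_r\big(y-\Phi(u,z')\big)\,(\tilde\nu_i-\nu_i)(du)\,\rho(dz').$$
These terms are independent and centred.

Fix $u_I\in I$. On the interval carrying $\nu_i$, the map $u\mapsto\Phi(u,z')$ is within $Ch^\gamma$ of its Taylor polynomial $\pi(u)$ of degree $k$. The derivatives of $\pi$ are bounded there. By (4), the $K$th derivative of $u\mapsto\psi_r(y-\pi(u))$ is at most $Cr^{-K}\bar\psi_r(y-\Phi(u_I,z'))$. So the integrand differs from a polynomial in $u$ of degree at most $K-1$ by at most
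$$C\big(h^\gamma/r+(h/r)^K\big)\,\bar\psi_r\big(y-\Phi(u_I,z')\big).$$
The measure $\tilde\nu_i-\nu_i$ annihilates this polynomial. Therefore
$$|\Delta_i(y)|\le C\,\frac{\mu(I)}{Q_t}\big(r^{\gamma-1}Q_t^{-\gamma}+Q_t^{-K}\big)\int\bar\psi_r\big(y-\Phi(u_I,z')\big)\rho(dz').$$
The sum over one block has expected absolute value at most $\sqrt{2Q_t}$ times this bound. Integrating in $y$ and using (7), we find that the expected change in $d_r$ is at most
$$C\sum_t\mu(I_t)\big(r^\gamma Q_t^{-\gamma-1/2}+Q_t^{-K}\big)\le C\varepsilon\sum_t\mu(I_t)(t^\alpha+1)\le C\varepsilon.$$
Thus some realization of all $m$ replacements has error at most $C\varepsilon$.

*Counting.* Each new shock distribution has at most $n=\lceil C\varepsilon^{-\eta/2}H(r,T)\rceil$ atoms, all in $\varepsilon\mathbb Z\cap[-T,T]$. Rounding the weights to multiples of $1/\lceil n/\varepsilon\rceil$ costs another $C\varepsilon$. Both $n$ and $T$ are bounded by a power of $1/\varepsilon$, so at most $\exp\{Cn\log(1/\varepsilon)\}$ outcomes remain. □

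We can now give a substitute for the stability inequality of [7].

**Proposition 4.** Let $\mathcal M$ be a finite union of models whose exponents exceed $b>0$. There are pseudometrics $D_N\le C_NW$ on the distributions with finite mean such that, uniformly in $F,G\in\mathcal M$,
$$W(F,G)\le D_N(F,G)+o(N^{-b}),\qquad\mathsf E\,D_N(F^N,F)=o(N^{-b}).$$

**Proof.** Decrease the indices $\alpha$ slightly, so that (7) holds and all exponents exceed some $b'>b$. Let $N$ be large and $\varepsilon=N^{-b'}$. Note that $N\varepsilon^2\ge1$. By (6),
$$W\le V_1+C\sum_rd_r+C\varepsilon,\tag{9}$$
where $r$ runs over the dyadic numbers in $[\varepsilon,1]$. Call $r$ *coarse* if $r^{2-s}\le N\varepsilon^2$, and *fine* otherwise. By Proposition 2, $\mathsf E\,V_1(F^N,F)\le C\varepsilon\log N$, and $\mathsf E\,d_r(F^N,F)\le C\varepsilon$ for coarse $r$.

*Fine scales.* Take one of the models, with its value $\lambda\in\{\lambda_0,\lambda_1\}$, and put $r_*=\varepsilon^{1/(\lambda+1)}$. From $b'\le\kappa(\lambda)$ we get $r_*^{2-s}\le N\varepsilon^2$, so every fine $r$ is smaller than $r_*$. Since $\lambda+1-\gamma\le(s-1)(\gamma+\frac12)$,
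$$r\,(r^\gamma/\varepsilon)^{1/(\gamma+1/2)}\le r_*^{2-s}\le N\varepsilon^2.\tag{10}$$
If A.4 fails, then $\lambda\le\alpha(s-1)$, and also
$$r\,(r/\varepsilon)^{1/\alpha}\le r_*^{2-s}\le N\varepsilon^2.\tag{11}$$

Let $S_1=\{|y|\le1\}$, and let $S_R=\{R/2<|y|\le R\}$ for dyadic $R\in(1,r/\varepsilon]$. Define $d_{r,R}$ as $d_r$ with the integral restricted to $S_R$. By Markov's inequality, $d_r\le\sum_Rd_{r,R}+C\varepsilon$ on $\mathcal M$.

We claim that, for fine $r$, the set $\mathcal M$ has a $C\varepsilon$–net $\mathcal N$ for $d_{r,R}$ with
$$\log(2\,\#\mathcal N)\le C\varepsilon^{-2\eta}\,RN\varepsilon^2/r^2.\tag{12}$$
It suffices to treat each model. We clip its shocks to $[-T,T]$ and apply Proposition 3.

If A.4 fails, take the least dyadic $T\ge(r/\varepsilon)^{1/\alpha}$. Clipping costs at most $CrT^{-\alpha}\le C\varepsilon$. The quantity $t(t^{-\alpha}r^\gamma/\varepsilon)^{1/(\gamma+1/2)}$ is monotone in $t$, and is at most $T$ at $t=T$. So (10) and (11) give $H(r,T)\le C(\log N)N\varepsilon^2/r^2$.

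If A.4 holds, take the least dyadic $T\ge M(1+R+\log N)$. Whenever clipping changes a shock, both the old and the new outcome are at distance at least $\log N$ from $S_R$. Hence it costs at most $C/N\le C\varepsilon$ in $d_{r,R}$. By (10), $H(r,T)\le CR(\log N)N\varepsilon^2/r^2$. This proves (12).

*Test functions.* For $G,G'\in\mathcal N$ put
$$u=r\,\psi_r*\big(1_{S_R}\operatorname{sign}((G-G')*\psi_r)\big).$$
Then $\int u\,d(G-G')=d_{r,R}(G,G')$. Let $\delta_{r,R}(F,F')$ be the maximum of $|\int u\,d(F-F')|$ over these functions. We have $\delta_{r,R}\le d_{r,R}$ everywhere, and the net property gives $d_{r,R}\le\delta_{r,R}+C\varepsilon$ on $\mathcal M$.

Moreover $|u|\le r$, and $\mathsf E_Fu^2\le r^2(F*\psi_r)(S_R)\le Cr^2/R$ for $F\in\mathcal M$. Bernstein's inequality, a union bound, (12) and $R\le r/\varepsilon$ yield
$$\mathsf E\,\delta_{r,R}(F^N,F)\le Cr\sqrt{\frac{\log(2\,\#\mathcal N)}{RN}}+Cr\,\frac{\log(2\,\#\mathcal N)}{N}\le C\varepsilon^{1-2\eta}.$$

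With the constant from (9), set
$$D_N=V_1+C\sum_{r\text{ coarse}}d_r+C\sum_{r\text{ fine}}\sum_R\delta_{r,R}.$$
There are $O(\log^2N)$ terms, each at most $CW$. It remains to choose $\eta$ with $(1-2\eta)b'>b$. □

### 2.3 Lower Bounds

We call a problem *hard above $\kappa$* on a set $\mathcal M$ if, for every $\beta>\kappa$ and all estimates $\hat\varphi^N$ and $\hat x^N\in X$,
$$\liminf_{N\to\infty}\ \sup_{F\in\mathcal M}P\big\{N^\beta|\hat\varphi^N-\varphi(F)|>1\big\}\ge\tfrac12,$$
$$\liminf_{N\to\infty}\ \sup_{F\in\mathcal M}P\big\{N^\beta\big(\mathsf E_Fg_0(\hat x^N,\xi)-\varphi(F)\big)>1\big\}\ge\tfrac12.$$
Below, $o(1)$ refers to $l\to\infty$, and $\chi^2(G'|G)=\int(dG'/dG-1)^2dG$.

**Proposition 5.** Let $\lambda>0$. For every large integer $l$ put $r=2^{-l}$. Let there be given $n=r^{-s+o(1)}$ functions $f_i$, distributions $F_\tau\in\mathcal M$ indexed by $\tau\in\{-1,1\}^n$, and an orthogonal $n\times n$ matrix $O$. If

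1. $O$ is block diagonal with identical blocks, whose number tends to infinity,
2. the $f_i$ have disjoint supports, are $C$–Lipschitz, and satisfy $|f_i|\le Cr$,
3. $\int f_i\,dF_\tau=\varepsilon(O\tau)_i/n$ with $\varepsilon=r^{\lambda+1+o(1)}$, while the functions belonging to other values of $l$ have zero $F_\tau$–integral,
4. there are distributions $G_\tau,G$ with $\|F_\tau-G_\tau\|_{TV}\le Cr^{2\lambda+s}$ and $\chi^2(G_\tau|G)\le\zeta=r^{2\lambda+o(1)}$ for all $\tau$,

then some admissible problem is hard above $\kappa(\lambda)$ on $\mathcal M$.

**Proof.** Put $N_l=\lfloor n/(200\zeta)\rfloor$ and $J=\lceil e^{n/100}\rceil$. Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^J$, and let $w^j=\operatorname{sign}(O\sigma^j)$. With probability $1-o(1)$ the following three properties hold.

(a) *All but $o(J)$ indices satisfy $|O\sigma^j|\ge n/2$.* Indeed, by Khintchine's inequality each coordinate of $O\sigma^j$ has mean absolute value at least $3^{-1/2}$. The averages of these absolute values over the blocks are independent and lie in $[0,1]$. Apply the inequalities of Chebyshev and Markov.

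(b) *$w^j\cdot O\sigma^{j'}\le n/4$ for all $j\ne j'$.* By Hoeffding's inequality each pair fails with probability at most $e^{-n/32}$.

(c) *The average of $G_{\sigma^j}^{\otimes N_l}$ over $j$ is within $o(1)$, in total variation, of the average of $G_\tau^{\otimes N_l}$ over all $\tau$.* Indeed, the densities with respect to $G^{\otimes N_l}$ have squared $L^2$ norm at most $(1+\zeta)^{N_l}\le e^{n/200}$. So the expected squared $L^2$ distance between the two averages is at most $e^{n/200}/J$.

Fix such vectors for each $l$. List the functions $-\sum_iw_i^jf_i$, over all pairs $(l,j)$, as $g^1,g^2,\dots$. Take $X=\{0,1,\frac12,\frac13,\dots\}$, $g_0(1/i,\cdot)=g^i$ and $g_0(0,\cdot)=0$. By assumption 2 the problem is admissible. Under $F_\tau$, the decision $(l,j)$ has expected cost $-\varepsilon\,w^j\cdot O\tau/n$, and all decisions from other levels have expected cost zero.

Let $\kappa(\lambda)<\beta'<\beta$, and choose $l$ with $r\le N^{-\beta'/(\lambda+1)}<2r$. Then $Nr^{2\lambda+s}$ is at most a negative power of $N$. Hence $N\le N_l$ eventually, and $F_\tau^{\otimes N}$ may be replaced by $G_\tau^{\otimes N}$ with error $o(1)$. Also $N^\beta\varepsilon\to\infty$.

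For the indices in (a) we have $\varphi(F_{\sigma^j})\le-\varepsilon/2$. For uniform $\tau$, Hoeffding's inequality gives $\varphi(F_\tau)\ge-\varepsilon/4$ with probability $1-o(1)$. By (c), the test $\hat\varphi^N<-3\varepsilon/8$ between these two mixtures has total error probability at least $1-o(1)$. So for some $\tau$ the estimate errs by at least $\varepsilon/8$ with probability at least $\frac12-o(1)$.

For the indices in (a), property (b) shows that every decision other than $(l,j)$ loses at least $\varepsilon/4$ under $F_{\sigma^j}$. The Cauchy–Schwarz inequality gives
$$\frac1J\sum_jG_{\sigma^j}^{\otimes N}\{\hat x^N=(l,j)\}\le e^{n/400}J^{-1/2}\to0,$$
which proves the assertion about decisions. □

Both applications use the same grid. Its *centres* are the points $y^*=(b,u)\in16r\mathbb Z\times16r\mathbb Z^{s-1}$ with
$$[b-8r,b+8r]\subset\Big(1+\frac1{l+1},\,1+\frac1l\Big),\qquad u\in[1,2)^{s-1}.$$
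Their number $n$ is of order $l^{-2}r^{-s}$. The cubes $y^*+(-8r,8r)^s$ are disjoint, also for different $l$, and lie in $[\frac12,\frac52]^s$.

In the first application, rare large shocks are hidden among ordinary observations.

**Corollary 1.** Let $\alpha>1$, $\omega_i=2^{(i-1)/s}$ and
$$\xi_i=\cos(\omega_iZ_0+Z_i),\qquad i=1,\dots,s.\tag{13}$$
If $Z_0,\dots,Z_s$ range over all shocks satisfying A.1 with $M\ge(2\pi)^\alpha$, then some admissible problem is hard above $\kappa(\alpha(s-1))$.

**Proof.** We first recall why the curve $t\omega$, $|t|\le T=Cr^{1-s}$, is $r$–dense in the torus $(R/2\pi\mathbb Z)^s$ for large $C$ (cf. [2]). For $v\in\mathbb Z^s\setminus\{0\}$, the number $v\cdot\omega$ is a nonzero algebraic integer whose conjugates are at most $C|v|$ in modulus. Hence $|v\cdot\omega|\ge c|v|^{1-s}$. The numbers $v\cdot\omega$, $|v|\le R$, are therefore $cR^{1-s}$–separated, and
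$$\sum_{0<|v|\le R}(v\cdot\omega)^{-2}\le CR^{2s-2}.$$
Take a nonnegative bump of mean one, supported in a given $r$–ball, with Fourier coefficients at most $C(1+r|v|)^{-2s}$. Average it along the curve with the triangular density on $[-T,T]$. The result is at least
$$1-CT^{-2}\sum_{v\ne0}(1+r|v|)^{-2s}(v\cdot\omega)^{-2}\ge1-CT^{-2}r^{2-2s}>0,$$
so the curve meets the ball.

For the $i$th centre $y^*$ choose $|t_i^\pm|\le T$ with $t_i^\pm\omega$ within $r$ of $y^*\pm4re_1$ on the torus. Put $\delta=T^{-\alpha}$. Let $Z_0$ equal $t_i^{\tau_i}$ with probability $\delta/n$ for each $i$, and zero otherwise. Let each other shock be an equal mixture of the uniform distributions on $[-r,r]$ and on $[0,2\pi]$. Then A.1 holds. This defines $F_\tau$.

Choose a Lipschitz function $f$, supported in $(-8,8)^s$, that equals $\pm1$ on $\pm4e_1+[-2,2]^s$ and has zero integral along every line parallel to an axis. A product of univariate functions will do. Put $f_i(y)=rf((\arccos y-y^*)/r)$, with $\arccos$ taken coordinatewise, and extend it by zero. Assumption 2 of Proposition 5 holds because the sine is bounded away from zero on $[\frac12,\frac52]$.

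If some $Z_j$, $j\ge1$, comes from $[0,2\pi]$, then $\arccos\xi_j$ is uniform on $[0,\pi]$ and independent of the other coordinates. This case contributes nothing to the integral of any of the functions. In the remaining case they all vanish unless $Z_0=t_i^{\tau_i}$ for some $i$, and then only $f_i(\xi)=r\tau_i$ is nonzero. So assumptions 1 and 3 hold with $O=I$, $\varepsilon=2^{-s}\delta r$ and $\lambda=\alpha(s-1)$.

On the torus, the vector $(\omega_jZ_0+Z_j)_j$ has density $(1-\delta)p+\delta p_\tau$. Here $p\ge(4\pi)^{-s}$ does not depend on $\tau$. Summation over the product grid of centres gives $p_\tau\le C/(nr^s)\le Cl^2$. The $\chi^2$ divergence cannot increase under a map, so $\chi^2(F_\tau|F_{\tau'})\le C\delta^2l^4$ for all $\tau,\tau'$. This is assumption 4. □

In the second application the shocks are bounded, and the difficulty comes from limited smoothness.

**Corollary 2.** For $\gamma\ge1$ there is a map $\Phi:R^{s+1}\to R^s$ satisfying A.2 and A.4 with the following property. Some admissible problem is hard above $\kappa(\lambda_1)$ on the distributions of $\Phi(Z)$ with independent shocks in $[-3,3]$.

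**Proof.** The coordinate $u$ of the centres takes $Q=(16r)^{1-s}$ values, and $Q$ is a power of 2. Let $(S_{j,u})$, $0\le j<Q$, be a Hadamard matrix, that is, a matrix of signs with orthogonal rows. Put $h=r/Q$. Fix an integer $K\ge2$ with $K(s-1)\ge2\lambda_1+s$, and let
$$t_{b,j,i}=b+jh+\frac{ih}{K+1},\qquad0\le i\le K.$$

At each point $(t_{b,j,i},u)$ place a rescaled copy of a fixed smooth bump, with radius $h/(3K+3)$ and central value $(-1)^iS_{j,u}h^\gamma$. Let $B$ be the sum of these bumps over all large $l$. Their supports are disjoint, their Hölder norms of order $\gamma$ are bounded, and their $C^k$ norms tend to zero. Hence $B$ has the smoothness required in A.2. On $[-3,3]^{s+1}$ set
$$\Phi(z_0,\dots,z_s)=\big(z_0+z_1+B(z_1,\dots,z_s),\,z_2,\dots,z_s\big).$$
Outside this cube, pass by a smooth cutoff to $\|z\|_2\,e_1$. Then A.2 and A.4 hold.

Let $(Z_2,\dots,Z_s)$ be uniform on the $Q$ values of $u$. Let $Z_0/r$ have density $\phi^2$, where $\phi$ is a fixed smooth even function supported in $[-1,1]$. To generate $Z_1=t_{b,j,i}$, choose one of the $n$ pairs $(b,j)$ uniformly. Then choose $i$ with probability $2^{1-K}\binom Ki$ among the indices with $(-1)^i=\tau_{b,j}$. This defines $F_\tau$. Given $(b,j,u)$,
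$$\xi_1=Z_0+Z_1+h^\gamma\tau_{b,j}S_{j,u}\in[b-3r,b+3r].$$

Since $K\ge2$, the mean $\bar b$ of $Z_1$ given $b$ does not depend on $\tau$. Let $f_{b,u}$ be $y_1-\bar b$ multiplied by a $C/r$–Lipschitz cutoff. We take the cutoff equal to one on $y^*+[-3r,3r]^s$ and supported in $y^*+(-8r,8r)^s$. Then
$$\int f_{b,u}\,dF_\tau=\frac{h^\gamma}{nQ}\sum_jS_{j,u}\tau_{b,j}.$$
So assumptions 1–3 of Proposition 5 hold with blocks $S^\top/\sqrt Q$ and $\varepsilon=h^\gamma Q^{-1/2}$, which is of order $r^{\lambda_1+1}$.

Given $(b,j)$, the two possible densities of $Z_0+Z_1$ differ by a multiple of a $K$th finite difference of the density of $Z_0$. Their $L^1$ distance is thus at most $C(h/r)^K\le Cr^{2\lambda_1+s}$. Define $G_\tau$ by using the density $\rho_{b,j}$ belonging to $\tau_{b,j}=1$ for both signs, while keeping the shift $h^\gamma\tau_{b,j}S_{j,u}$.

Write $\rho_{b,j}(y_1\mp h^\gamma)=p_{b,j}(y_1)\pm q_{b,j}(y_1)$. The function $\sqrt{\rho_{b,j}}$ is a weighted Euclidean norm of translates of $r^{-1/2}\phi(\cdot/r)$, so it is $Cr^{-3/2}$–Lipschitz. Therefore
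$$q_{b,j}^2\le Ch^{2\gamma}r^{-3}p_{b,j}.$$
Let $G$ be the average of all $G_\tau$. Given $(b,u)$, its first coordinate has density $Q^{-1}\sum_jp_{b,j}$. Averaging over $u$ removes the cross terms, because the rows of $S$ are orthogonal. Hence
$$\chi^2(G_\tau|G)\le\max_b\int_{b-3r}^{b+3r}\frac{\sum_jq_{b,j}^2}{Q\sum_jp_{b,j}}\,dy_1\le\frac{Ch^{2\gamma}}{Qr^2}\le Cr^{2\lambda_1}.$$
This is assumption 4. □

## 3 Main Results

The first theorem gives one estimate of the distribution that serves all admissible problems. It need not know which of countably many models is true. In particular, it needs no knowledge of the tail index.

**Theorem 1.** Let $s\ge2$, and let $\mathcal M_1,\mathcal M_2,\dots$ be models on $R^s$ satisfying A.1–A.3, each with its own maps and constants. There are estimates $\hat F^N$ with the following property. If

1. $\{\xi^i\}$ is an independent sample from $F\in\mathcal M_j$,
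2. $t>0$ and $\beta<\beta_0$, with $\beta_0$ given by (2) for $\mathcal M_j$ ($\beta<\beta_1$ suffices if $\mathcal M_j$ satisfies A.4),
3. the problem (1) is admissible and $\hat x^N$ is optimal for $\hat F^N$,

then, uniformly in $F\in\mathcal M_j$ as $N\to\infty$,
$$P\{N^\beta W(\hat F^N,F)>t\}\to0,\qquad P\{N^\beta|\varphi(\hat F^N)-\varphi(F)|>t\}\to0,$$
$$P\big\{N^\beta\big(\mathsf E_Fg_0(\hat x^N,\xi)-\varphi(F)\big)>t\big\}\to0.$$

**Proof.** Fix a countable $W$–dense subset of each model, and enumerate their union. Fix also an integer $J$. For $b$ in the grid $\{1/J,2/J,\dots,1\}$, let $\mathcal M(b)$ be the union of those of the first $J$ models whose exponents exceed $b$. These sets decrease with $b$. For nonempty $\mathcal M(b)$, take $D_{N,b}$ from Proposition 4.

Say that $G$ *passes level $b$* if it lies in the dense subset of one of the models forming $\mathcal M(b)$, and
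$$D_{N,b'}(G,F^N)<N^{-b'}\quad\text{for all grid points }b'\le b.$$
Let $\hat F^N_J$ be the first element passing the highest level that is passed. If no level is passed, take the point mass at zero. This choice is measurable.

Let $F\in\mathcal M(b)$. By Proposition 4 and Markov's inequality, $F$ itself satisfies the displayed inequalities with probability tending to one, uniformly in $F$. On this event, by continuity, some element passes level $b$. Then $\hat F^N_J\in\mathcal M(b)$ and $D_{N,b}(\hat F^N_J,F)<2N^{-b}$.

Consequently there are increasing integers $N_J$ such that
$$P\{W(\hat F^N_J,F)>3N^{-b}\}\le1/J$$
for all $N\ge N_J$, all grid points $b$ and all $F\in\mathcal M(b)$. Put $\hat F^N=\hat F^N_J$ for $N_J\le N<N_{J+1}$. The mesh of the grid tends to zero, which gives the first assertion. The other two follow from (3). □

**Theorem 2.** Let $s\ge2$, $\alpha>1$, $\gamma\ge1$, and let $M$ be sufficiently large. Then

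1. there are a model satisfying A.1–A.3 and an admissible problem that is hard above $\beta_0$ on it,
2. there are a model satisfying A.1–A.4 and an admissible problem that is hard above $\beta_1$ on it.

In both cases the model has a single known map and at most $s+1$ shocks. Neither the map nor the problem depends on $N$.

**Proof.** If the exponent in question equals $\kappa(\lambda_1)$, use Corollary 2. If $\beta_0=\kappa(\alpha(s-1))$, use Corollary 1 for assertion 1.

In the remaining cases the exponent is $1-1/\alpha$. Take $\Phi(z)=ze_1$, which satisfies A.4, together with $X=\{-1,1\}$ and $g_0(x,y)=xy_1$. For $1-1/\alpha<\beta'<\beta$ put $T=N^{\beta'/(\alpha-1)}$. Compare the zero shock with the two shocks that equal $T$, respectively $-T$, with probability $T^{-\alpha}$ and vanish otherwise. Since $NT^{-\alpha}\to0$, all three produce a sample of zeros with probability tending to one. Their optimal values are $0$, $-N^{-\beta'}$ and $-N^{-\beta'}$. The last two have opposite optimal decisions, and the wrong decision loses $2N^{-\beta'}$. Both assertions follow. □

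The next corollary lists the most useful special cases.

**Corollary 3.** Let $s\ge2$, and let the shocks satisfy A.1.

1. For Lipschitz maps ($\gamma=1$) and $\alpha\ge2$, the critical exponent for the worst map is $\frac{3s-1}{8s-6}$. It decreases to $\frac38$ as $s\to\infty$.
2. For the map (13) and $\alpha\ge2$, the critical exponent is $\frac{\alpha(s-1)+1}{2\alpha(s-1)+s}$. For $s\ge3$ it is smaller than $\frac12$ and strictly increasing in $\alpha$.
3. A single estimate serves all linear factor models $\xi=AZ$, with the matrix $A$, the number of shocks and their distributions unknown. For each such distribution it attains every
$$\beta<\min\Big\{1-\frac1\alpha,\ \frac{\alpha(s-1)+1}{2\alpha(s-1)+s}\Big\}.$$
It attains every $\beta<\min\{1-\frac1\alpha,\frac12\}$ if $A$ is injective, and every $\beta<\frac12$ if the shocks have moments of all orders.

**Proof.** Assertions 1 and 2 follow from Theorem 1 and Corollaries 2 and 1. The map (13) satisfies A.2 for every $\gamma$, with $M$ depending on $\gamma$. For assertion 3, apply Theorem 1 to the linear models with integer $m$, $M$, $\gamma$ and rational $\alpha$, and to their submodels satisfying A.4. □

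## 4 Conclusion

For the models studied here, the picture proposed in [7] is qualitatively right once the empirical distribution is replaced by a suitable estimate. If the maps have bounded derivatives of all positive orders, exponential tails allow every $\beta<\frac12$. Pareto tails then allow at least the range $\beta<\frac12-\frac1\alpha$ stated there. For $s\ge3$ some loss is unavoidable for the map (13) at every finite $\alpha$, although its observations are bounded. The loss comes from rare large shocks that look like ordinary data. Under A.4 the exponent no longer depends on $\alpha$ when $\alpha\ge2$.

The results concern independent samples and determine exponents only, so subpolynomial factors remain open. The constants depend on $s$ and $m$, and no efficient algorithm for the estimate is claimed. Sharpness is proved for the maps constructed above. In particular, we do not know whether the first exponent in Corollary 3.3 is optimal for non-injective linear maps.
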